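\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand*{\E}{\mathbb{E}}

\title{Price matching and price rigidity\\ with uncertain quality and cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ firms knows all costs and qualities and sets a price no lower than its cost. Each consumer sees the prices of two randomly drawn anonymous firms, infers quality and buys from one of the two. Suppose the median consumer values the extra quality of a costlier firm at more than $n-1$ times its extra cost. Then in every pure-strategy equilibrium all firms charge the same price, and the factor $n-1$ cannot be lowered. The equilibrium prices are characterised exactly. Between two states, the price is either unchanged or changes by at least the overlap of the two ranges of costs. Its distribution is therefore discrete whenever the firms' costs almost surely differ. These results need no refinement of beliefs and no other restriction on the joint distribution of bounded costs and qualities.
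\end{abstract}

Sellers often know more about each other than their customers know about them. Even a seller who is ignorant of its rivals' products can see their posted prices and revise its own. This paper asks whether prices can then tell consumers which product is better. \cite{heinsalu2019} studies price signalling by duopolists with private costs and qualities, and states without proof that the outcome does not depend on whether the firms observe each other's types. In the markets studied here, observability can remove all information about relative quality from pure-strategy prices. It also stops prices from following costs smoothly.

There are $n$ firms, whose costs and qualities may be continuously distributed, correlated and subject to common shocks. Consumers differ in their taste for quality. Each compares two prices drawn at random, knows nothing else about the two sellers, and buys from one of them. In equilibrium, consumers use Bayes' rule, no firm prices below cost, and every price is a best response to the prices that the rivals actually charge. With two firms, this describes the symmetric pure-strategy equilibria of a covered market with vertical differentiation.

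The first result is that all firms charge the same price if the median consumer values quality differences at more than $n-1$ times the cost differences that go with them (Theorem~\ref{thm:match}). In a duopoly with two quality levels, this essentially says that most consumers would choose the better product if both were sold at cost. The reason is that either duopolist can take half the market by copying the other's price. The cheaper firm refrains only if it sells more than half, and both refrain only if the price gap is at most the cost gap. But at such a gap the median consumer prefers the dearer firm. With $n$ firms, copying a rival produces a tie in one of a firm's $n-1$ comparisons, which is the source of the factor $n-1$.

The second result describes all the ways in which the common price can depend on the state (Theorem~\ref{thm:char}). A consumer who unexpectedly sees two different prices cannot tell whether a high-cost firm has raised the lower one or a low-cost firm has cut the higher one. Her response must deter both moves, and no response does so if the two prices are closer together than the two costs. Under the condition above, every equilibrium therefore uses only finitely many prices on the states where the firms' costs differ by at least a given amount. Price points arise in a one-shot game with rational consumers and no cost of changing prices.

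When cost is linear in quality and prices are bounded, both conclusions hold approximately if firms optimise approximately (Theorem~\ref{thm:approx}). The assumptions do matter. Prices can differ at the threshold $n-1$, and they can reveal everything if consumers see all the prices of three or more firms. Mixed-strategy equilibria are not characterised.

\textbf{Literature.}
Price signals a monopolist's quality in \cite{milgrom1986} and \cite{bagwellriordan1991}. For rivals who do not know each other's types, \cite{daughety2007,daughety2008} and \cite{janssen2010,janssen2015} construct revealing equilibria. \cite{heinsalu2019} lets consumers differ in their quality premium and allows either sign of correlation between cost and quality.

Signalling by rivals with common information goes back to \cite{bagwellramey1991}. The closest papers are \cite{hertzendorf2001} and \cite{fluet2002}, who show that informed duopolists with two possible quality levels may be unable to separate without advertising; see also \cite{yehezkel2008}. The deviation to the rival's price comes from this work, and for two firms and two types Theorem~\ref{thm:match} is close to its non-separation results. What is added here is the exact threshold for any number of firms, general type distributions, the characterisation of equilibrium prices, and their rigidity.

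That inference about quality may discourage price cuts is an old idea \citep{stiglitz1987,allen1988}, as is the kinked demand curve \citep{sweezy1939}. Identical and sticky oligopoly prices have been derived from repeated interaction \citep{maskin1988,athey2004} and from loss aversion \citep{heidhues2008}. Kinks in demand also come from search frictions \citep{dupraz2017} and from ambiguity aversion \citep{ilut2020}. Here rigidity follows from Bayesian inference in a static game, and it holds in every pure-strategy equilibrium under the stated condition.

Requiring actions to stay optimal once the others' actions are seen is the idea of posterior implementation in \cite{green1987}, who also find that it forces outcomes to be coarse. That one response must deter the deviations of two senders is familiar from cheap talk \citep{battaglini2002,ambrus2008}. Consumers who sample two prices appear in \cite{burdett1983}.

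Section~\ref{sec:model} gives the model. Section~\ref{sec:results} proves that prices are identical, then that they are rigid, and then examines the assumptions.

\section{Model}
\label{sec:model}

There are $n\geq2$ firms. A state $\omega$, drawn from a common prior, determines the marginal cost $c_i\in[0,\overline c]$ and the quality $q_i\in[0,\overline q]$ of each firm $i$. The state may also contain payoff-irrelevant variables. Write $c^-=\min_ic_i$ and $c^+=\max_ic_i$, and call $[c^-,c^+]$ the \emph{cost range} of the state. Let $R$ be the essential supremum of $\max_{i,j}|q_i-q_j|$, and assume $R>0$. The firms observe $\omega$ and simultaneously choose prices $p_i(\omega)\geq0$.

A continuum of consumers of mass $n(n-1)/2$ is assigned uniformly at random to pairs of firms, so each pair has a unit mass. A consumer sees the two prices, but not the state or the names of the firms. She buys one unit from one of the two and obtains $\nu q-p$ from quality $q$ at price $p$. Her taste $\nu\geq0$ is independent of the state and the pair, and has an arbitrary distribution. Fix a median $\nu^*$, so that $\Pr(\nu\geq\nu^*)\geq\frac12$ and $\Pr(\nu\leq\nu^*)\geq\frac12$.

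Let $x(p,p')\in[0,1]$ be the share of a firm charging $p$ in a pair whose other member charges $p'$. Everybody buys, and sellers with equal prices are indistinguishable, so
\begin{align}
\label{share}
x(p,p')+x(p',p)=1\quad\text{for all }p,p',\text{ including }p=p'.
\end{align}
For $p<p'$, let $y(p,p')\in[-R,R]$ be the consumers' expectation of the dearer seller's quality minus the cheaper seller's. An \emph{equilibrium} consists of measurable $p_1,\ldots,p_n,x,y$ satisfying~(\ref{share}) and the following conditions.
\begin{enumerate}
\item[(E1)] Beliefs follow Bayes' rule: for every bounded measurable $\phi$,
\[
\E\sum_{(i,j):\,p_i<p_j}\phi(p_i,p_j)\,[q_j-q_i-y(p_i,p_j)]=0.
\]
\item[(E2)] Consumers optimise: for all $p<p'$,
\[
\Pr\big(\nu y(p,p')>p'-p\big)\leq x(p',p)\leq\Pr\big(\nu y(p,p')\geq p'-p\big).
\]
\item[(E3)] Firms optimise: almost surely, each $p_i$ maximises $(p-c_i)\sum_{k\neq i}x(p,p_k)$ over $p\geq0$, and $p_i\geq c_i$.
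\end{enumerate}
This is perfect Bayesian equilibrium in pure strategies, with the weakly dominated prices below cost excluded. Beliefs at unexpected prices are unrestricted.

A firm's profit depends on its rivals only through their prices. Thus (E3) also describes firms that know only their own costs, but see the posted prices and have no wish to change their own. Apart from the number of firms, the model departs from \cite{heinsalu2019} by requiring (E3), anonymous sellers and a covered market.

The main condition is that, almost surely, for all $i,j$,
\begin{align}
\label{V}
c_j>c_i\quad\Longrightarrow\quad\nu^*(q_j-q_i)>(n-1)(c_j-c_i).\tag{V}
\end{align}
Cost is called \emph{linear} if $c_i=z+\gamma q_i$, where $\gamma>0$ is a constant and $z$ is a common shock with any distribution. Then (\ref{V}) holds if $\nu^*>(n-1)\gamma$. In the \emph{two-type model}, $z$ is constant and qualities are i.i.d., equal to $1$ (good) with probability $\mu_0\in(0,1)$ and to $0$ (bad) otherwise. The costs are then $c_B=z$ and $c_G=z+\gamma$, and $\nu$ corresponds to the quality premium $h(v)-v$ of \cite{heinsalu2019}.

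\section{Results}
\label{sec:results}

\subsection{Benchmark: firms do not observe each other}

Take the two-type model with two firms and a common taste $\nu>\gamma$. Suppose each firm must fix its price knowing only its own type. There is then an equilibrium in which the good type charges $c_B+2\nu$ and the bad type mixes over $[c_B+\mu_0\nu,\,c_B+\nu]$; see \cite{janssen2015} and the discussion in \cite{heinsalu2019}. Prices reveal both qualities. However, a bad firm that saw a good rival's price would want to raise its own. These parameters satisfy (\ref{V}), so by Theorem~\ref{thm:match} below, prices that satisfy (E3) never reveal which firm is better.

\subsection{Identical prices}

Fix a state and prices. Let $D_i=\sum_{k\neq i}x(p_i,p_k)$ be the demand of firm $i$, and define
\[
\Delta_{ij}=p_j-p_i,\quad\delta_{ij}=c_j-c_i,\quad e_{ij}=x(p_i,p_j)-\tfrac12,\quad Z_{ij}=D_i-D_j-e_{ij}.
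\]
All four change sign when $i$ and $j$ are exchanged. Let $g_{ij}$ be the gain in profit of firm $i$ from switching to $p_j$. The first lemma is accounting and uses only~(\ref{share}). It shows that $Z_{ij}$ is both the demand that $i$ loses by copying $j$ and the demand that $j$ gains by copying $i$.

\begin{lemma}
\label{lem:copy}
For any prices and any $i\neq j$, the demand of firm $i$ after switching to $p_j$ is $D_i-Z_{ij}\geq\frac12$, and
\begin{align}
g_{ij}&=\Delta_{ij}(D_i-Z_{ij})-(p_i-c_i)Z_{ij},\label{gain}\\
g_{ij}+g_{ji}&=\Delta_{ij}e_{ij}-\delta_{ij}Z_{ij}.\label{pair}
\end{align}
Moreover, for every $i$ and all real numbers $a_1,\ldots,a_n$,
\begin{align}
\sum_jZ_{ij}&=(n-1)\sum_je_{ij}=(n-1)\Big(D_i-\frac{n-1}2\Big),\label{row}\\
\sum_{i<j}(a_j-a_i)Z_{ij}&=(n-1)\sum_{i<j}(a_j-a_i)e_{ij}.\label{sum}
\end{align}
\end{lemma}
\begin{proof}
After the switch, the demand of $i$ is
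\[
\tfrac12+\sum_{k\neq i,j}x(p_j,p_k)=\tfrac12+D_j-x(p_j,p_i)=D_j+e_{ij}=D_i-Z_{ij}.
\]
This proves the first claim and~(\ref{gain}). Adding~(\ref{gain}) to its counterpart for $j$ gives $\Delta_{ij}(D_i-D_j-2Z_{ij})+(\Delta_{ij}-\delta_{ij})Z_{ij}$. Substituting $D_i-D_j=Z_{ij}+e_{ij}$ yields~(\ref{pair}).

By definition $\sum_je_{ij}=D_i-\frac{n-1}2$. Total demand is $n(n-1)/2$, so $\sum_j(D_i-D_j)=n\sum_je_{ij}$, which proves~(\ref{row}). Any array with $u_{ij}=-u_{ji}$ satisfies $\sum_{i<j}(a_j-a_i)u_{ij}=-\sum_ia_i\sum_ju_{ij}$. Applying this to $Z$ and to $e$ and using~(\ref{row}) gives~(\ref{sum}).
\end{proof}

With three or more firms, a dearer firm may win some of its comparisons, and the relation of winning a comparison need not be transitive. The next lemma therefore looks only at the comparisons that the cheaper firm wins,
\[
A=\{(i,j):\Delta_{ij}>0\text{ and }e_{ij}>0\}.
\]
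On these, the weighted price gaps add up to at most $n-1$ times the weighted cost gaps.

\begin{lemma}
\label{lem:gap}
Suppose that in some state $p_i\geq c_i$ and $g_{ij}\leq0$ for all $i\neq j$, and the prices are not all equal. Then $A$ is nonempty, $\delta_{ij}>0$ on $A$, and
\[
\sum_Ae_{ij}\Delta_{ij}\leq(n-1)\sum_Ae_{ij}\delta_{ij}.
\]
\end{lemma}
\begin{proof}
If $\Delta_{ij}>0$, then~(\ref{gain}) gives $(p_i-c_i)Z_{ij}\geq\Delta_{ij}/2>0$, so $Z_{ij}>0$. Let $S=\sum_Ae_{ij}\Delta_{ij}$. By~(\ref{sum}) with $a_i=p_i$,
\[
0<\sum_{\Delta_{ij}>0}\Delta_{ij}Z_{ij}=(n-1)\sum_{\Delta_{ij}>0}\Delta_{ij}e_{ij}\leq(n-1)S.
\]
Hence $S>0$, the set $A$ is nonempty, and $\sum_A\Delta_{ij}Z_{ij}\leq(n-1)S$. On $A$, equation~(\ref{pair}) gives $\delta_{ij}\geq\Delta_{ij}e_{ij}/Z_{ij}>0$. By the Cauchy--Schwarz inequality,
\[
S^2\leq\Big(\sum_A\frac{\Delta_{ij}e_{ij}^2}{Z_{ij}}\Big)\Big(\sum_A\Delta_{ij}Z_{ij}\Big)\leq\Big(\sum_Ae_{ij}\delta_{ij}\Big)(n-1)S.
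\]
Dividing by $S$ completes the proof.
\end{proof}

Consumers impose the opposite requirement. The cheaper firm wins a comparison only if the price gap is at least the median consumer's value of the expected quality gap. Under (\ref{V}), the two requirements conflict.

\begin{thm}
\label{thm:match}
If (\ref{V}) holds, then in every equilibrium $p_1=\cdots=p_n$ almost surely.
\end{thm}
\begin{proof}
Let $p<p'$ and $y=y(p,p')$. If $\nu^*y>p'-p$, then all consumers with $\nu\geq\nu^*$ strictly prefer the dearer seller. If $\nu^*y<p'-p$, then all those with $\nu\leq\nu^*$ strictly prefer the cheaper one. Thus (E2) implies
\begin{align}
\label{median}
\big(x(p,p')-\tfrac12\big)\big(p'-p-\nu^*y(p,p')\big)\geq0.
\end{align}
Define $W=\nu^*\sum_Ae_{ij}[q_j-q_i-y(p_i,p_j)]$. By (E1) with $\phi=\max\{x-\frac12,0\}$, we have $\E W=0$. When all prices are equal, $A$ is empty and $W=0$. In almost every other state,
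\[
W\geq\sum_Ae_{ij}[\nu^*(q_j-q_i)-\Delta_{ij}]>\sum_Ae_{ij}[(n-1)\delta_{ij}-\Delta_{ij}]\geq0.
\]
The first inequality follows from~(\ref{median}). The second follows from (\ref{V}), because $A$ is nonempty and $\delta_{ij}>0$ on $A$. The third is Lemma~\ref{lem:gap}. So the states with unequal prices have probability zero.
\end{proof}

The common price may convey something about the industry as a whole. It never tells a consumer which of her two sellers is better, and all firms sell the same quantity.

\subsection{Rigid prices}

It remains to find how the common price can vary with the state. A firm that undercuts by $d>0$ obtains at least the share $s(d)=\Pr(\nu R<d)$, whatever consumers believe. Define
\[
M=\inf\Big\{\frac{d\,s(d)}{s(d)-1/2}:\ d>0,\ s(d)>\tfrac12\Big\}.
\]
Then a markup $m\geq0$ satisfies
\begin{align}
\label{markup}
(m-d)s(d)\leq m/2\ \text{ for all }d>0\quad\Longleftrightarrow\quad m\leq M.
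\end{align}
The number $M$ is finite. Also $M\geq2\nu^*R$, because $s(d)>\frac12$ requires $d>\nu^*R$, and $s/(s-\frac12)\geq2$ for $s\in(\frac12,1]$.

The next theorem shows that there is just one restriction besides this bound on markups. It does not assume (\ref{V}).

\begin{thm}
\label{thm:char}
A random variable $P$ is almost surely the price of all firms in some equilibrium if and only if, on a set of states $\Omega_0$ of probability one,
\begin{enumerate}[(a)]
\item $c^+\leq P\leq c^-+M$, and
\item $P(\omega)<P(\omega')$ implies $P(\omega')-P(\omega)\geq c^+(\omega)-c^-(\omega')$.
\end{enumerate}
\end{thm}
\begin{proof}
All rivals of a firm charge the same price, so profit can be measured per pair.

\emph{Necessity.} Let $\Omega_0$ be a set of probability one on which all prices equal $P$ and (E3) holds. Part (a) follows from $p_i\geq c_i$ and~(\ref{markup}).

For (b), let $b=P(\omega)<a=P(\omega')$, $d=a-b$, $h=c^+(\omega)$ and $\ell=c^-(\omega')$. There is nothing to prove if $h\leq\ell$, so assume $\ell<h\leq b$. The firm with cost $h$ in state $\omega$ does not raise its price to $a$, and the firm with cost $\ell$ in state $\omega'$ does not cut its price to $b$. Therefore
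\[
(a-h)\,x(a,b)\leq\frac{b-h}2,\qquad(b-\ell)\,[1-x(a,b)]\leq\frac{a-\ell}2.
\]
These inequalities say that
\[
\frac d{2(a-h)}\leq\frac12-x(a,b)\leq\frac d{2(b-\ell)}.
\]
Hence $a-h\geq b-\ell$, which is (b).

\emph{Sufficiency.} For $b\geq0$ define
\[
\psi(b)=\sup\big(\{0\}\cup\{P(\omega)+c^+(\omega):\omega\in\Omega_0,\ P(\omega)\leq b\}\big).
\]
This function is nondecreasing, and $\psi(b)\leq2b$ by (a). For any prices $b<a$, put $d=a-b$ and $\theta=a+b-\psi(b)\geq d$, and set
\[
x(a,b)=\min\Big\{\frac12-\frac d{2\theta},\ 1-s(d)\Big\}\in[0,\tfrac12).
\]
Equation~(\ref{share}) determines the remaining shares.

These shares are optimal for consumers under suitable beliefs. If $x(a,b)=0$, take $y(b,a)=0$. Otherwise let $\tau$ be the largest number with $\Pr(\nu\geq\tau)\geq x(a,b)$. Since $x(a,b)\leq\Pr(\nu\geq d/R)$, we have $\tau\geq d/R$. Take $y(b,a)=d/\tau\in(0,R]$. Then $\Pr(\nu>\tau)\leq x(a,b)\leq\Pr(\nu\geq\tau)$, which is (E2). Both $x$ and $y$ are measurable. Condition (E1) holds because unequal prices have probability zero.

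Consider a firm with cost $c$ in a state in $\Omega_0$. Suppose the common price is $b$ and the firm raises its price to $a$. Then $\psi(b)\geq b+c$, so $\theta\leq a-c$ and
\[
(a-c)\,x(a,b)\leq\frac{a-c}2-\frac d2=\frac{b-c}2.
\]
Suppose instead that the common price is $a$ and the firm cuts its price to $b$. Only $b>c$ could be profitable. By (b), $\psi(b)\leq a+c$, so $\theta\geq b-c$. The firm's share is either $\frac12+\frac d{2\theta}$ or $s(d)$. In the first case its profit is at most $\frac{b-c}2+\frac d2=\frac{a-c}2$. In the second case the same bound follows from (a) and~(\ref{markup}). Thus (E3) holds.
\end{proof}

Condition (a) makes the price follow large changes in cost, and (b) forbids it to do so in small steps.

\begin{cor}
\label{cor:rigid}
Suppose (\ref{V}) holds. An equilibrium exists, and the equilibrium prices are exactly the common prices described in Theorem~\ref{thm:char}. In every equilibrium, outside a null set of states:
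\begin{enumerate}[(i)]
\item if the cost ranges of two states overlap in an interval of length $L$, then their prices are equal or differ by at least $L$;
\item for each $\eta>0$, at most $(2\overline c+M)/\eta$ prices are used in the states with $c^+-c^-\geq\eta$.
\end{enumerate}
In particular, if $c^+>c^-$ almost surely, then the price has a discrete distribution.
\end{cor}
\begin{proof}
The characterisation combines Theorems~\ref{thm:match} and~\ref{thm:char}. For existence, let $\lambda$ be the essential supremum of $c^+-c^-$. By (\ref{V}), $\lambda\leq\nu^*R\leq M/2$. If $\lambda=0$, then $P=c^+$ satisfies (a) and (b). Otherwise take $P=\lambda\lceil c^+/\lambda\rceil$. Almost surely $c^+\leq P<c^-+2\lambda$, which gives (a). If $d=P(\omega')-P(\omega)>0$, then $d\geq\lambda$ and $c^+(\omega)-c^-(\omega')<2\lambda-d\leq d$, which gives (b).

Part (i) is immediate from (b). Condition (b) also says that the intervals $[P+c^-,P+c^+]$ of states with different prices have disjoint interiors. By (a) they lie in $[0,2\overline c+M]$, which proves (ii). Taking $\eta=1,\frac12,\frac13,\ldots$ gives the last claim.
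\end{proof}

For example, let cost be linear with $\nu^*>(n-1)\gamma$, and let $(z,q_1,\ldots,q_n)$ have a joint density. Then costs are almost surely distinct across firms and across independent draws of the state. Yet in every equilibrium the firms charge one price, taken from a countable list. The equilibrium built in the proof rounds the highest cost up to the next point of an evenly spaced grid.

The proofs of Theorem~\ref{thm:match} and of the necessity of (b) use only deviations to prices that are charged in equilibrium. They therefore remain valid when prices are restricted to a grid. They use consumer choice only through~(\ref{share}) and~(\ref{median}). So they also remain valid if $\nu$ is common and each consumer has an independent additive preference for one of her two sellers, distributed symmetrically about zero. This covers Hotelling differentiation of any strength.

\subsection{Approximate best responses}

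Firms may tolerate small forgone gains. With linear cost, the next theorem shows that prices are then nearly identical, and that price changes well inside the range forbidden by (b) are rare.

\begin{thm}
\label{thm:approx}
Let cost be linear with $\nu^*>(n-1)\gamma$. Let the prices be any random variables with $c_i\leq p_i\leq K$, and let $x,y$ satisfy (\ref{share}), (E1) and (E2). Suppose that in state $\omega$ no firm can gain more than $r(\omega)\geq0$ by changing its price, where $\E r\leq\epsilon\leq1$. Write $P=\max_ip_i$ and $w=P-\min_ip_i$. For independent states $\omega,\omega'$, write $d=P(\omega')-P(\omega)$ and $L=c^+(\omega)-c^-(\omega')$. Then
\[
\E w^2\leq C\epsilon\qquad\text{and}\qquad\E\big[d\,(L-d)\,\mathbf 1\{0<d<L\}\big]\leq C\sqrt\epsilon,
\]
where $C$ depends only on $n$, $K$ and $\nu^*/\gamma$.
\end{thm}
\begin{proof}
The constant $C$ may change from line to line. Let $S=\E\sum_{i<j}\Delta_{ij}e_{ij}$ and $T=\E\sum_{i<j}\delta_{ij}e_{ij}$. Inequality~(\ref{median}) and (E1) with $\phi=x-\frac12$ give $S\geq(\nu^*/\gamma)T$. Summing~(\ref{pair}) over pairs and using~(\ref{sum}) gives $S-(n-1)T\leq n(n-1)\epsilon$. Since $\nu^*/\gamma>n-1$, it follows that $T\leq C\epsilon$ and $S\leq C\epsilon$.

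Every pair with $\Delta_{ij}>0$ satisfies
\begin{align}
\label{square}
\Delta_{ij}^2/(2K)\leq\Delta_{ij}Z_{ij}+2r.
\end{align}
Indeed, if $Z_{ij}\geq0$, then~(\ref{gain}) gives $r\geq\Delta_{ij}/2-KZ_{ij}$, and we multiply by $\Delta_{ij}/K\leq1$. If $Z_{ij}<0$, then~(\ref{gain}) gives both $r\geq\Delta_{ij}/2$ and $r\geq-\Delta_{ij}Z_{ij}$, and we add the two. Summing~(\ref{square}) and using~(\ref{sum}) yields $\E w^2\leq2K[(n-1)S+n(n-1)\epsilon]\leq C\epsilon$. This is the first claim, and it implies $\E w\leq C\sqrt\epsilon$.

Next we bound profits. By~(\ref{pair}), every term of
\[
H=\sum_{i<j}(\delta_{ij}Z_{ij}+w+2r)
\]
is nonnegative, so $\delta_{ij}Z_{ij}\leq H$ for all $i,j$. By~(\ref{sum}) and the bounds on $T$ and $\E w$, we have $\E H\leq C\sqrt\epsilon$. Since $g_{ji}=(p_i-c_j)Z_{ij}-\Delta_{ij}D_j\leq r$,
\[
(p_i-c_i)Z_{ij}\leq r+(n-1)w+H.
\]
Averaging over $j\neq i$ and using~(\ref{row}) gives the same bound for $(p_i-c_i)(D_i-\frac{n-1}2)$. Hence no price earns firm $i$ more than
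\begin{align}
\label{cap}
(n-1)(P-c_i)/2+2r+(n-1)w+H.
\end{align}

Finally, fix two states with $0<d<L$ and put $b=P(\omega)$, $a=P(\omega')$. Let firm $i$ have cost $h=c^+(\omega)$ in $\omega$, and let firm $j$ have cost $\ell=c^-(\omega')$ in $\omega'$. Define
\[
t=\frac1{(n-1)^2}\sum_{k\neq i}\sum_{k'\neq j}x\big(p_{k'}(\omega'),p_k(\omega)\big).
\]
In state $\omega$, firm $i$ obtains the average share $t$ by switching to $p_{k'}(\omega')$ for a uniformly drawn $k'\neq j$. These prices are at least $a-w(\omega')$. In state $\omega'$, firm $j$ obtains the average share $1-t$ by switching to $p_k(\omega)$ for a uniformly drawn $k\neq i$. These prices are at least $b-w(\omega)$. Let $\zeta$ be the sum of $2r+nw+H$ over the two states. By~(\ref{cap}),
\[
(a-h)(t-\tfrac12)\leq-\tfrac d2+\zeta,\qquad(b-\ell)(\tfrac12-t)\leq\tfrac d2+\zeta.
\]
Both $a-h$ and $b-\ell$ lie in $(0,K]$, and $(b-\ell)-(a-h)=L-d$. Multiplying the first inequality by $b-\ell$, the second by $a-h$, and adding gives $d(L-d)\leq4K\zeta$. As $\E\zeta\leq C\sqrt\epsilon$, the second claim follows.
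\end{proof}

The theorem applies when prices can be revised at a small fixed cost. It also applies when there is a small additional mass of consumers who behave in any other way, for instance by leaving the market or comparing more prices. In that case $r$ is at most $K$ times their mass. By including the firms' randomisations in $\omega$, it applies to mixed strategies under any information about rivals. Under its assumptions, substantial price dispersion requires that firms regret their prices once they see those of their rivals.

\subsection{Tightness}

\subsubsection{Comparison to a weaker taste for quality}

The factor $n-1$ in (\ref{V}) cannot be lowered for any $n$, and the strict inequality cannot be made weak.

\begin{prop}
\label{prop:sharp}
In the two-type model with a common taste $\nu\in[\gamma/2,(n-1)\gamma]$, there is an equilibrium in which good firms charge more than bad firms whenever exactly $k=1$ firm is good. If also $\nu\geq\gamma$, then the same holds for any fixed $k\in\{1,\ldots,n-1\}$.
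\end{prop}
\begin{proof}
Let $b=c_G+\nu(k-1)/(n-1)$ and $a=b+\nu$. The assumptions give $0\leq b-c\leq2\nu$ for both costs $c$. Good firms charge $a$ when there are exactly $k$ of them. In all other cases a firm charges $b$. Then $y(b,a)=1$, so consumers are indifferent between $a$ and $b$. Let them choose $b$. When a price outside $\{a,b\}$ meets a price in this set, consumers believe that its seller is worse by $1$, and break ties against it. At other pairs of prices take any belief and best response.

A price above $b$ other than $a$ sells nothing. A price in $[b-\nu,b)$ sells no more than $b$ does. A price below $b-\nu$ earns at most $(n-1)(b-c-\nu)\leq(n-1)(b-c)/2$, which is at most the profit from $b$. So one of $a$ and $b$ is optimal.

If $j$ rivals charge $a$, then $b$ earns $(b-c)(n-1+j)/2$ and $a$ earns $(b-c+\nu)j/2$. The advantage of $a$ has the sign of $\nu j-(n-1)(b-c)$. This expression is nonpositive when $j=0$. It is zero for a good firm with $j=k-1$. It equals $\nu-(n-1)\gamma\leq0$ for a bad firm with $j=k$. Thus (E3) holds.
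\end{proof}

Rigidity does not come from the equilibrium notion alone. When quality matters little, common shocks can be passed on in full.

\begin{prop}
Let $n=2$, let cost be linear, and let one firm have quality $1$ and the other $0$ in every state. If all consumers have the same taste $\nu\in(0,\gamma/2]$, then there is an equilibrium in which the good firm charges $z+\gamma$ and the bad firm $z+\gamma-\nu$.
\end{prop}
\begin{proof}
Put $m=\gamma-\nu\geq\gamma/2$. At a price gap $u>0$, let the belief be $\min\{u/\nu,1\}$. Let the cheaper seller's share be $m/(\gamma-u)$ if $u<\nu$, and $1$ otherwise. Then (E1) and (E2) hold. The good firm sells nothing at any price above its cost. The bad firm earns $m$. It earns at most $m$ from any price below its rival's, and $\gamma/2\leq m$ from matching. Exceeding the rival's price by $u\geq\nu$ earns nothing. Exceeding it by $u<\nu$ earns $(\gamma+u)[1-m/(\gamma-u)]\leq m$, because $\frac m{\gamma-u}+\frac m{\gamma+u}\geq\frac{2m}\gamma\geq1$.
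\end{proof}

\subsubsection{Comparison to consumers who see all prices}

In a duopoly, consumers already see every price. With more firms, the restriction to pairs is essential, because a third price can expose a deviation. The construction below is the usual one for many informed senders \citep{battaglini2002}, with the messages hidden in the digits of the prices. Its purpose is to mark the limit of Theorem~\ref{thm:match}.

\begin{prop}
Let $n\geq3$, let the types $(c_i,q_i)$ be i.i.d., and change the model so that every consumer chooses among all $n$ firms. Let $\epsilon>0$ and suppose $\nu R>\overline c+\epsilon$ for all consumers. Then there is a pure-strategy perfect Bayesian equilibrium in which prices are distinct, reveal all types and are within $\epsilon$ of cost.
\end{prop}
\begin{proof}
Let $\chi$ be a Borel injection from pairs (type profile, firm) into $(0,\epsilon/2)$. At the profile $t$, firm $i$ charges $\frac\epsilon2\lceil2c_i/\epsilon\rceil+\chi(t,i)\in(c_i,c_i+\epsilon)$. Each such price identifies $t$ and $i$, so different profiles have disjoint lists of $n$ distinct prices.

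After a unilateral deviation, exactly $n-1$ distinct prices from one list are observed. This list is unique, since $2(n-1)>n$. Let consumers assign the highest quality to every firm whose price is on the list and is not duplicated, and the lowest quality to the others. The deviator is assigned the lowest quality, and at least $n-2\geq1$ firms the highest. Those firms charge less than $\overline c+\epsilon<\nu R$, so the deviator sells nothing. Beliefs at all other unexpected prices are arbitrary.
\end{proof}

\section{Conclusion}

In the markets studied here, a strong taste for quality prevents prices from signalling it. A price gap must be large to keep the median consumer away from the better firm, and small to keep the firms from copying each other. Under (\ref{V}) it cannot be both. Every pure-strategy equilibrium then has a common price and the same total surplus as random purchases. If the firms' costs almost surely differ, that price is confined to a countable list.

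One implication for competition policy is that identical prices which move together in jumps need not indicate an agreement, even among firms with different costs. A second is that a merger can reduce what consumers learn. In the two-type model with a common taste $\nu\in(\gamma,2\gamma]$, three firms have an equilibrium in which prices sometimes identify the good sellers, and two firms have no such equilibrium in pure strategies. A third is that letting firms observe and react to each other's prices can destroy the revealing outcome of the benchmark, so that consumers need another source of information about quality, such as certification.

This paper does not describe all equilibria with unequal prices when (\ref{V}) fails. Mixed strategies, sellers whom consumers treat differently by name, and markets in which many consumers do not buy are also left open.

\begin{thebibliography}{99}

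\bibitem[Allen(1988)]{allen1988}
Allen, F. (1988): ``A theory of price rigidities when quality is unobservable,'' \emph{Review of Economic Studies}, 55, 139--151.

\bibitem[Ambrus and Takahashi(2008)]{ambrus2008}
Ambrus, A. and S. Takahashi (2008): ``Multi-sender cheap talk with restricted state spaces,'' \emph{Theoretical Economics}, 3, 1--27.

\bibitem[Athey et~al.(2004)]{athey2004}
Athey, S., K. Bagwell and C. Sanchirico (2004): ``Collusion and price rigidity,'' \emph{Review of Economic Studies}, 71, 317--349.

\bibitem[Bagwell and Ramey(1991)]{bagwellramey1991}
Bagwell, K. and G. Ramey (1991): ``Oligopoly limit pricing,'' \emph{RAND Journal of Economics}, 22, 155--172.

\bibitem[Bagwell and Riordan(1991)]{bagwellriordan1991}
Bagwell, K. and M. H. Riordan (1991): ``High and declining prices signal product quality,'' \emph{American Economic Review}, 81, 224--239.

\bibitem[Battaglini(2002)]{battaglini2002}
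Battaglini, M. (2002): ``Multiple referrals and multidimensional cheap talk,'' \emph{Econometrica}, 70, 1379--1401.

\bibitem[Burdett and Judd(1983)]{burdett1983}
Burdett, K. and K. L. Judd (1983): ``Equilibrium price dispersion,'' \emph{Econometrica}, 51, 955--969.

\bibitem[Daughety and Reinganum(2007)]{daughety2007}
Daughety, A. F. and J. F. Reinganum (2007): ``Competition and confidentiality: Signaling quality in a duopoly when there is universal private information,'' \emph{Games and Economic Behavior}, 58, 94--120.

\bibitem[Daughety and Reinganum(2008)]{daughety2008}
Daughety, A. F. and J. F. Reinganum (2008): ``Imperfect competition and quality signalling,'' \emph{RAND Journal of Economics}, 39, 163--183.

\bibitem[Dupraz(2017)]{dupraz2017}
Dupraz, S. (2017): ``A kinked-demand theory of price rigidity,'' Banque de France Working Paper 656.

\bibitem[Fluet and Garella(2002)]{fluet2002}
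Fluet, C. and P. G. Garella (2002): ``Advertising and prices as signals of quality in a regime of price rivalry,'' \emph{International Journal of Industrial Organization}, 20, 907--930.

\bibitem[Green and Laffont(1987)]{green1987}
Green, J. R. and J.-J. Laffont (1987): ``Posterior implementability in a two-person decision problem,'' \emph{Econometrica}, 55, 69--94.

\bibitem[Heidhues and K\H{o}szegi(2008)]{heidhues2008}
Heidhues, P. and B. K\H{o}szegi (2008): ``Competition and price variation when consumers are loss averse,'' \emph{American Economic Review}, 98, 1245--1268.

\bibitem[Heinsalu(2019)]{heinsalu2019}
Heinsalu, S. (2019): ``Price competition with uncertain quality and cost,'' arXiv:1903.03987.

\bibitem[Hertzendorf and Overgaard(2001)]{hertzendorf2001}
Hertzendorf, M. N. and P. B. Overgaard (2001): ``Price competition and advertising signals: Signaling by competing senders,'' \emph{Journal of Economics \& Management Strategy}, 10, 621--662.

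\bibitem[Ilut et~al.(2020)]{ilut2020}
Ilut, C., R. Valchev and N. Vincent (2020): ``Paralyzed by fear: Rigid and discrete pricing under demand uncertainty,'' \emph{Econometrica}, 88, 1899--1938.

\bibitem[Janssen and Roy(2010)]{janssen2010}
Janssen, M. C. W. and S. Roy (2010): ``Signaling quality through prices in an oligopoly,'' \emph{Games and Economic Behavior}, 68, 192--207.

\bibitem[Janssen and Roy(2015)]{janssen2015}
Janssen, M. C. W. and S. Roy (2015): ``Competition, disclosure and signalling,'' \emph{Economic Journal}, 125, 86--114.

\bibitem[Maskin and Tirole(1988)]{maskin1988}
Maskin, E. and J. Tirole (1988): ``A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles,'' \emph{Econometrica}, 56, 571--599.

\bibitem[Milgrom and Roberts(1986)]{milgrom1986}
Milgrom, P. and J. Roberts (1986): ``Price and advertising signals of product quality,'' \emph{Journal of Political Economy}, 94, 796--821.

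\bibitem[Stiglitz(1987)]{stiglitz1987}
Stiglitz, J. E. (1987): ``The causes and consequences of the dependence of quality on price,'' \emph{Journal of Economic Literature}, 25, 1--48.

\bibitem[Sweezy(1939)]{sweezy1939}
Sweezy, P. M. (1939): ``Demand under conditions of oligopoly,'' \emph{Journal of Political Economy}, 47, 568--573.

\bibitem[Yehezkel(2008)]{yehezkel2008}
Yehezkel, Y. (2008): ``Signaling quality in an oligopoly when some consumers are informed,'' \emph{Journal of Economics \& Management Strategy}, 17, 937--972.

\end{thebibliography}
\end{document}
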